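# The Limits of Per-Batch Clipping: Near-Tight Sample Complexity of DP-CLIP in a Sparse Spiked Model

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-CLIP privatizes contrastive training by clipping the gradient of a whole mini-batch and adding Gaussian noise. We ask how far better encoders, losses or optimizers can improve it. We use a rank-one instance of the spiked model in which DP-CLIP was analyzed. One unknown coordinate out of $d$ determines the optimal encoder, and an unrestricted private algorithm finds it from $O(\epsilon^{-1}\log d)$ pairs.

Fix $k$, and consider smooth losses that read $O(1)$ scalar scores from each $k$-tuple in a batch of size $b$. We prove that the optimal sample size under per-batch clipping is $(b/\epsilon)(1+\sqrt{d/b^k})$, up to a factor $d^{o(1)}$. Pairwise losses therefore need $\sqrt d/\epsilon$ pairs at every batch size, while losses of order $k\ge3$ can reach $d^{1/k}/\epsilon$. For the CLIP loss itself the answer on this instance is $(b+\sqrt{bd})/\epsilon$.

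These statements assume noise multiplier at least one, small $\epsilon\ge\delta$, parameters and smoothness constants polynomial in $d$, and a privacy calibration that does not depend on the encoders, clipping threshold or learning rate. They allow arbitrary optimizers and repeated passes over the data. We also show that the noise level in the original privacy proposition for DP-CLIP is insufficient.

## 1. Introduction

The loss of CLIP (Radford et al., 2021) compares every image in a batch with every caption. It is not a sum over records, so the per-sample clipping of DP-SGD (Abadi et al., 2016) does not directly apply. Huang, Liu, Nakada, Zhang and Zhang (2023) proposed DP-CLIP, which clips the entire batch gradient instead. For linear encoders and a linearized loss, they gave an error bound whose privacy term is small once $n\epsilon$ exceeds roughly $\sqrt{rd}$. Here $r$ is the latent dimension and $d$ the ambient dimension. They left nonlinear encoders for future work.

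There is reason to hope that the dependence on $d$ can be removed for structured data. The privacy analysis of per-batch clipping places no restriction on the computation inside a batch. If the relevant feature is one of $d$ coordinates, a batch of $O(\log d)$ records already determines it. A suitable encoder, helped by a low-temperature softmax, might locate that coordinate before any noise is added.

We prove that this cannot happen, under the assumptions listed in the abstract. The limiting resource is the number $N$ of scalar scores, such as similarities, that the loss reads from a batch. If $N\ge b$ and each score depends on boundedly many records, then per-batch clipping needs
$$
n\ \ge\ d^{-o(1)}\cdot\frac b\epsilon\Big(1+\sqrt{d/N}\Big).
$$
A loss with one score for each of $N$ distinct tuples attains this bound. For pairwise losses $N\asymp b^2$, so the extra comparisons in a large batch can at best offset its privacy cost. With one score per triple, large batches give a polynomial gain.

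The lower bound faces two obstacles. First, a score may be an arbitrary function of several records, whereas communication lower bounds for sparse estimation assign each record to one player. Second, training makes many weak, adaptive, nonlinear measurements of the same dataset. We handle the first by a thinning argument and the second by linearizing around a posterior distribution that remains a product.

Section 2 gives background and earlier work. Section 3 defines the class of algorithms and corrects the privacy calibration. Section 4 states the bounds, and Section 5 discusses their scope. The proofs are in the appendices.

## 2. Preliminaries

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(D')\in E]\le e^\epsilon\Pr[\mathcal A(D)\in E]+\delta$$
for all events $E$ and all datasets $D,D'$ that differ in one record.

**DP-CLIP.** Let $S_{ij}$ be the cosine similarity of the embeddings $f_\theta(x_i)$ and $\tilde f_\theta(\tilde x_j)$. On a batch of size $b$, the CLIP loss at temperature $\tau$ is
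$$
\mathcal L=-\frac1b\sum_i\log\frac{e^{S_{ii}/\tau}}{\sum_je^{S_{ij}/\tau}}-\frac1b\sum_i\log\frac{e^{S_{ii}/\tau}}{\sum_je^{S_{ji}/\tau}} .
$$
Each of the $T$ steps of DP-CLIP draws a uniform batch, clips $\nabla_\theta\mathcal L$ to norm $c$, adds $\mathcal N(0,\sigma^2c^2I)$, and descends with learning rate $\eta$.

Kong, Muñoz Medina and Ribero (2025) and Li et al. (2026) report that batch-level clipping loses utility, and they propose other clipping schemes. Menart and Nikolov (2025) prove lower bounds on the number of gradient evaluations for private mini-batch oracles. We know of no published sample-size lower bound for DP-CLIP that is tight in both $b$ and $d$ and allows arbitrary encoders.

**Selection under restricted access.** Our instance is a version of the hide-and-seek problem of Shamir (2014). Braverman et al. (2016) prove communication lower bounds of order $d$ for such problems when each record belongs to one player. Cheu and Ullman (2021) prove lower bounds of order $\sqrt d/\epsilon$ for selection in the pan-private and robust shuffle models. Asi et al. (2026) study private selection through federated interfaces. A $\sqrt d$ barrier for aggregating per-record contributions is therefore not new. Our subject is nonlinear computation across a batch.

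Feldman and Ghazi (2017) simulate statistical queries on $b$ samples by queries on one sample. Their overhead is exponential either in $b$ or in the communication per sample. Their queries also concern the population, not a reused dataset.

**Notation.** Logarithms are natural, and $\mathrm{TV}$ is total variation distance. We write $\mathrm{clip}(V)=V/(1\vee\|V\|)$. The letter $C$ denotes a sufficiently large universal constant.

## 3. Batch-Clipped Training and Its Privacy Budget

Write $D=(\omega_1,\dots,\omega_n)$ for the dataset. We consider a class of algorithms that contains DP-CLIP.

**Definition 3.1 (Query).** A query of *order* $k\ge1$, *size* $N$ and *range* $M\ge1$ maps a batch of $b$ records to
$$
V=\sum_{l=1}^Na_l(\phi_1,\dots,\phi_N)\,v_l\in\mathbb R^p .
$$
For each $l$, the score $\phi_l\in[-M,M]$ and the vector $v_l$, with $\|v_l\|\le M$, are arbitrary functions of the records at a fixed set of at most $k$ positions. Each weight $a_l:\mathbb R^N\to[-M,M]$ is $M$-Lipschitz in the supremum norm.

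**Algorithm 1 (Batch-clipped training).** For $t=1,\dots,T$:

1. Choose a query $V_t$ from $w_1,\dots,w_{t-1}$, possibly at random.
2. Draw a uniform ordered batch $B_t$ of $b$ distinct indices, and keep it hidden.
3. Observe $w_t=\sigma^{-1}\mathrm{clip}(V_t(\omega_{B_t}))+\mathcal N(0,I_p)$.

Return any function of $w_1,\dots,w_T$ and the algorithm's own random choices.

DP-CLIP is the case $V=c^{-1}\sum_{i,j}(\partial\mathcal L/\partial S_{ij})\nabla_\theta S_{ij}$. This query has order $2$ and size $b^2$. Its range is $O(1+\tau^{-2}+\sup\|\nabla_\theta S_{ij}\|/c)$. Any other loss with a bounded Lipschitz gradient in $O(1)$ scores per pair has order $2$ and size $O(b^2)$. Examples are the linearized loss, the sigmoid loss, and losses with image–image similarities. A regularizer adds one term.

Privacy is governed by the *budget*
$$
\mu=\frac{b\sqrt T}{n\sigma}.
$$

**Proposition 3.2.** Let $b\ge2$ and $\epsilon,\delta\in(0,1]$.

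(a) Suppose that DP-CLIP with parameters $(n,b,T,\sigma)$ is $(\epsilon,\delta)$-DP for all encoders, clipping thresholds and learning rates. Then
$$\min\{1,\ \mu,\ bT/n\}\le9(\epsilon+\delta).$$
If $\sigma\ge1$, the third entry of the minimum can be dropped.

(b) If $\sigma\ge3\sqrt{\log(3T/\delta)}$ and $\mu\le\epsilon/(C\log(3T/\delta))$, then Algorithm 1 is $(\epsilon,\delta)$-DP.

Part (b) is standard accounting; see also van Dijk et al. (2022).

**Remark 3.3.** Proposition 3.1 of Huang et al. asserts privacy with $\sigma=C_\sigma\sqrt{T\log(1/\delta)}/(n\epsilon)$, provided $b<n/10$ and $\epsilon\le C_\epsilon b^2T/n^2$. This noise level omits a factor $b$, and the assertion is false. Take $\epsilon=0.01$, $\delta=n^{-2}$, $b=\lfloor n/20\rfloor$, and $T$ a large constant. The hypotheses hold and $bT\ge n$, but $\mu\to\infty$ as $n\to\infty$. This contradicts part (a).

The privacy assertion in their Theorem 5.4 rests on that proposition. Their experiments use a numerical accountant, which this remark does not concern.

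## 4. Theoretical Analysis of Per-Batch Clipping

A record is $\omega=(u,y)\in\{\pm1\}^d\times\{\pm1\}$, with $d\ge5$. Let $P_0$ be the uniform law. For $s\in[d]$, let $P_s$ be $P_0$ conditioned on $u_s=1$. For a known $\rho\in(0,1]$, the image and caption are
$$
x=y\big(\sqrt{1-\rho^2},\ \rho u\big)\in\mathbb R^{d+1},\qquad \tilde x=y .
$$
Under $P_s$ we have $x=U_1^*y+\xi$, where $U_1^*=\sqrt{1-\rho^2}\,e_0+\rho e_s$. The noise $\xi$ is independent of $y$ and has independent entries $\pm\rho$ outside coordinates $0$ and $s$.

This is the spiked model of Huang et al. with $r=1$, signal-to-noise ratio at least one, and condition number one. The caption is a class label, as in their classification experiments. For small $\rho$, the known vector $e_0$ is a warm start.

We say that an algorithm *recovers* $s$ if it outputs $s$ with probability at least $1/2$ when $s$ is uniform and $D\sim P_s^n$. Accurate encoders imply recovery. Indeed, the optimal linear encoder $G_1^*$ is a multiple of $U_1^{*\top}$ with norm at least $1/\sqrt2$, and the sine of the angle between two candidate loadings is at least $\rho$. Hence any $G_1$ with $\min_{a\in\mathbb R}\|aG_1-G_1^*\|<\rho/3$ determines $s$.

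The exponential mechanism (McSherry and Talwar, 2007), with scores $\#\{i:u_{ij}=1\}$, recovers $s$ from $O(\epsilon^{-1}\log d)$ records when $\epsilon\le1$.

### 4.1 Privacy, Batch Size and Number of Scores

**Theorem 4.1 (Lower bound).** Consider Algorithm 1 with queries of order $k$, size $N\ge b$ and range $M$. Assume $\sigma\ge1$ and $\mu\le1/C$. Put
$$
\lambda=\log(ndpTNM),\qquad \Lambda=(C\lambda)^{k+8}\exp\!\big(C\sqrt{\log(eT)}/\sigma\big).
$$
Let $\mathcal T_s$ be the law of $(w_1,\dots,w_T)$ when $D\sim P_s^n$. If $NT/\sigma^2\le d/\Lambda$, then
$$
\frac1d\sum_{s=1}^d\mathrm{TV}(\mathcal T_s,\mathcal T_0)\le\frac14 .
$$
Every such algorithm that recovers $s$ satisfies
$$
n\mu\ \ge\ b\,\max\Big\{\frac12,\ \sqrt{\frac d{N\Lambda}}\Big\}.
$$

**Theorem 4.2 (Upper bound).** Assume $\sigma\ge1$, $\mu\le1$ and
$$n\mu\ge Cb\big(1+\sqrt{d/N}\big)\log d.$$

(a) If $N\le\binom b1+\dots+\binom bk$, then Algorithm 1 recovers $s$ by repeating one query of order $k$, size $N$ and range $1$.

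(b) If $N=b\ge2$, then DP-CLIP recovers $s$ at any temperature, for suitable encoders, clipping threshold and learning rate.

**Proof outline of Theorem 4.1.** Rejection sampling turns each Gaussian response into coin tosses, whose probabilities are averages over batches. We imitate these coins by a protocol in which every message depends on one record. Under $P_0$, the posterior of the data in such a protocol is a product. We can therefore replace each batch average by its linear projection under the current posterior. The total squared Hellinger error is $O(\mu^2)$, plus a negligible term.

This does not yet control the error under $P_s$. To do so, we build a test that detects a large linearization error. It uses about $NT/\sigma^2$ bits, each depending on at most $k$ records. Our thinning lemma shows that the protocol and these bits together cannot distinguish $P_s$ from $P_0$ for a typical $s$. The test rarely fires under $P_0$, so it rarely fires under $P_s$. The imitation is then accurate under both laws.

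On our instance there are only two captions, so the CLIP query has size $3b$ and order $1$. The scores are the labels $y_i$ and the similarities $S(x_i,e)$ for $e=\pm1$. The vector $\nabla_\theta S(x_i,e)/c$ has weight
$$
\sum_j\frac{1+ey_j}2\,\frac{\partial\mathcal L}{\partial S_{ij}},\qquad\text{where }S_{ij}=\sum_{e'=\pm1}\frac{1+e'y_j}2S(x_i,e').
$$
We extend these weights beyond $[-1,1]^{3b}$ by projection. Substituting the values of $N$ into the two theorems gives the following.

**Corollary 4.3.** Fix $k$ and let $b\ge\max\{k,2\}$. Consider algorithms with $\sigma\ge1$, $\mu\le1/C$ and $n,p,T,M\le d^{O(1)}$. Up to a factor $d^{o(1)}$, the smallest value of $n\mu$ that permits recovery is as follows.

| Class | Size $N$ | At batch size $b$ | At the best $b$ |
|---|---|---|---|
| DP-CLIP with arbitrary encoders | $O(b)$ | $b+\sqrt{bd}$ | $\sqrt d$ |
| $O(1)$ scores per pair | $O(b^2)$ | $b+\sqrt d$ | $\sqrt d$ |
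| $O(1)$ scores per $k$-tuple, $k\ge3$ | $O(b^k)$ | $b+b\sqrt{d/b^k}$ | $d^{1/k}$ |

Suppose that privacy is calibrated from $(n,b,T,\sigma)$ alone, with $d^{-O(1)}\le\delta\le\epsilon$ and $\epsilon$ below a small universal constant. By Proposition 3.2, the same table then gives the smallest value of $n\epsilon$.

**Remark 4.4.** The number of parameters, the inverse temperature and the gradient norms enter Theorem 4.1 only through $\lambda$. When $\sigma^2\ge\log(eT)$ and $k$ is fixed, the factor $\Lambda$ is polylogarithmic.

For the recovery bound, it suffices that $\|v_l\|\le M$ holds on the batches actually drawn, with probability $0.99$. To see this, replace larger vectors by zero. The success probability changes by at most $0.01$, and the proof bounds it by $0.45$.

## 5. Discussion

In the regime of Corollary 4.3, no encoder, temperature or optimizer lets DP-CLIP exploit sparsity as an unrestricted private algorithm can. Another pairwise loss can at best remove the penalty for large batches. To go below $\sqrt d/\epsilon$ by a polynomial factor within this class, the loss must read polynomially more than $b^2$ scores.

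The lower bound does not cover every method that clips batches. Batch normalization lets each score depend on all records, and coordinatewise thresholding of the batch gradient can require a very large $N$. We also do not cover methods that sum several clipped terms before adding noise, such as those of Kong et al. and Li et al. Noise multipliers below one, large privacy budgets and the sharp dependence on the rank $r$ remain open.

## References

- M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.
- D. Achlioptas. Database-friendly random projections. *JCSS*, 2003.
- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
- B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling. *NeurIPS*, 2018.
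- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.
- M. van Dijk et al. Generalizing DP-SGD with shuffling and batch clipping. arXiv:2212.05796, 2022.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*, 2014.
- V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
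- A. Huang, P. Liu, R. Nakada, L. Zhang, W. Zhang. Safeguarding data in multimodal AI: a differentially private approach to CLIP training. arXiv:2306.08173, 2023.
- J. Jacod, A. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed., 2003.
- J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.
- W. Kong, A. Muñoz Medina, M. Ribero. Differentially private optimization for non-decomposable objective functions. *ICLR*, 2025.
- K. Li, C. Gong, Z. Lin, T. Wang, X. Xiao. Differentially private contrastive learning via bounding group-level contribution. arXiv:2604.26467, 2026.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
- A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
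- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

## A. Proofs of the Main Results

### A.1 Privacy calibration

We use the following encoders twice. For a label $y=\pm1$, let
$$f_\theta(x)=(1,\theta^\top x),\qquad \tilde f(y)=(0,y).$$
At $\theta=0$ we have $S_{ij}=0$ and $\nabla S_{ij}=y_jx_i$. Writing $\bar y$ for the mean label in the batch,
$$
\nabla\mathcal L(0)=-\frac2{b\tau}\sum_{i=1}^b(y_i-\bar y)x_i.\tag{1}
$$
Start from $\theta=0$, and fix the batches and the noise. As $\eta\to0$, all iterates tend to $0$. By continuity, $-\theta^{(T)}/\eta$ converges to the sum of the noisy clipped gradients evaluated at $0$.

**Proof of Proposition 3.2.** (a) Take $x$ and $\theta$ scalar. Let every record of $D$ be $(x,y)=(0,-1)$, and obtain $D'$ by replacing one record with $(1,1)$. The gradient (1) is a fixed negative number on batches containing the new record, and zero otherwise. Choose $c$ smaller than its absolute value.

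On $D$, the event $\theta^{(T)}>0$ has probability $1/2$. On $D'$, its probability tends to $\mathbb E\Phi(X)$ as $\eta\to0$. Here $\Phi$ is the standard normal distribution function and $X=\mathrm{Bin}(T,b/n)/(\sigma\sqrt T)$. Privacy gives
$$\mathbb E\Phi(X)-\tfrac12\le\tfrac12(e^\epsilon-1)+\delta\le\epsilon+\delta.$$
We have $\mathbb EX=\mu$ and $\mathbb EX^2\le\mu^2(1+n/(bT))$. Also $\Phi(x)-\frac12\ge\frac{x}{3(1+x)}$ for $x\ge0$. By Cauchy–Schwarz,
$$
3(\epsilon+\delta)\ge\mathbb E\frac X{1+X}\ge\frac{(\mathbb EX)^2}{\mathbb EX+\mathbb EX^2}\ge\frac1{1/\mu+1+n/(bT)} .
$$
The claim follows. If $\sigma\ge1$, then $\mu\le bT/n$.

(b) A clipped query has sensitivity at most $2$. Given its batch, each step is therefore $(\epsilon_0,\delta/(2T))$-DP, with $\epsilon_0=2.9\sqrt{\log(3T/\delta)}/\sigma<1$ (Fact C.3). Subsampling replaces $\epsilon_0$ by $\epsilon_1=2\epsilon_0b/n$. Since $\sqrt T\epsilon_1\le6\mu\sqrt{\log(3T/\delta)}$, composition with $\delta'=\delta/2$ completes the proof. ∎

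### A.2 The lower bound

We first fix notation and state four lemmas, which are proved in Appendix B. Set
$$
\beta=1+\sqrt{2\log(400T)},\qquad A=e^{(\beta+1)/\sigma},\qquad\Delta=\frac{A(\beta+1)}\sigma,\qquad J=\lceil1000AT\rceil .
$$
Then $J,\Delta\le e^{O(\lambda)}$ and $J\Delta^2=O(\lambda A^3T/\sigma^2)$. Let $[\cdot]_\beta$ denote projection onto $[-\beta,\beta]$, and define
$$
F(x,\varrho)=\exp\Big(\frac1\sigma\Big[\frac x{1\vee\varrho}\Big]_\beta-\frac{(1\wedge\varrho)^2}{2\sigma^2}\Big),\qquad x\in\mathbb R,\ \varrho\ge0 .
$$
We have $1/A\le F\le A$ and $|F-1|\le\Delta$. For a query $V$ and a vector $w$, put
$$
q_{V,w}=F(\langle w,V\rangle,\|V\|),\qquad Q_{V,w}(D)=\mathbb E_B\,q_{V,w}(\omega_B).
$$

A *protocol* produces a finite sequence $\Pi$ of messages. Given the earlier messages, the law of each message depends on at most one record, whose index they determine. The likelihood of $\Pi$ factors over the records, so a product prior gives a product posterior.

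A *local bit* is a binary function of $\Pi$ and at most $k$ records, whose indices are determined by $\Pi$. We write $\mathbb P_s$ and $\mathbb E_s$ for a run of a protocol on $D\sim P_s^n$.

**Lemma A.1 (Thinning).** Let $\Pi$ come from a protocol, with mutual information $I(\Pi;D)\le\mathcal I$ under $\mathbb P_0$. Let $Y$ be the values of a list of local bits. Assume that $\Pi$ determines the list, and that its expected length under $\mathbb P_0$ is at most $\mathcal B$. Let $\mathrm{TV}_s$ be the distance between the laws of $(\Pi,Y)$ under $\mathbb P_s$ and $\mathbb P_0$. For every integer $K\ge1$,
$$
\frac1d\sum_{s=1}^d\mathrm{TV}_s\le4\sqrt{\frac{K\mathcal I+K^k\mathcal B}d}+n2^{-K}.
$$

**Lemma A.2 (Linearization).** Let $\omega_1,\dots,\omega_n$ be independent, with possibly different laws, and let $Q=\mathbb E_Bq(\omega_B)$. Define
$$\bar Q=\mathbb EQ,\qquad h_i=\mathbb E[Q\mid\omega_i]-\bar Q,\qquad L=\bar Q+\sum_ih_i,\qquad m_r=\mathbb E|q(\omega_B)-1|^r.$$
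Then
$$
\sum_i\mathbb Eh_i^2\le\frac bnm_2,\qquad\mathbb E(Q-L)^2\le\frac{b^2}{n^2}m_2,\qquad\mathbb E(Q-\bar Q)^4\le192\frac{b^2}{n^2}m_4 .
$$

The *affinity* of two laws is $\int\sqrt{dP\,dP'}$. Recall that $\mathrm{TV}\le\sqrt{2(1-\text{affinity})}$.

**Lemma A.3 (Stopping).** Let $P,P'$ be the laws of two processes with finitely many steps. Suppose that their conditional laws at step $j$ have affinity at least $1-e_j$, where $e_j\ge0$ is a function of the preceding history. For $0<a<1$,
$$\mathrm{TV}(P,P')\le\sqrt{2a}+P\Big(\sum_je_j>a\Big).$$

**Lemma A.4 (Estimation from local bits).** Let $V$ be a query as in Theorem 4.1. Let $\|w\|^2\le100pJ$ and $\gamma\ge1/(20000\sqrt J)$. There is a random list of $O(\lambda^6N\Delta^2/\gamma^2)$ local bits, chosen independently of $D$, that gives an estimate of $Q_{V,w}(D)$. For every $D$, the error exceeds $\gamma$ with probability at most $1/(200J)$.

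**Proof of Theorem 4.1.** By conditioning on its random choices, we may assume that the algorithm is deterministic.

**Step 1: Replace the responses by coins.** For $\|g\|\le1$, the density of $\mathcal N(g/\sigma,I)$ relative to $\mathcal N(0,I)$ is
$$\ell=\exp\big(\langle w,g\rangle/\sigma-\|g\|^2/(2\sigma^2)\big).$$
For $g=\mathrm{clip}(V)$, the function $q=q_{V,w}$ is this density with $X=\langle w,g\rangle$ truncated at $\pm\beta$. Thus, for $w\sim\mathcal N(0,I)$,
$$
\mathbb E_w|q-\ell|\le\mathbb E_w[\ell\,1\{X>\beta\}]+\Pr(X<-\beta)\le2e^{-(\beta-1)^2/2}=\frac1{200T}.
$$
Moreover, $|\log q|\le(|X|+1)/\sigma$ and $\sigma\ge1$. Hence, for every batch and $1\le r\le8$,
$$
\mathbb E_w|q-1|^r=O(\sigma^{-r}),\qquad\mathbb E_wq^{-r}=O(1).\tag{2}
$$

Consider the following *coin process* with $J$ rounds. In round $j$, let $V$ be the algorithm's pending query. Draw a proposal $w^{j}\sim\mathcal N(0,I)$, set $Q_j=Q_{V,w^{j}}(D)$, and toss a coin with heads probability $Q_j/(4A)$. On heads, give $w^{j}$ to the algorithm as its response. After $T$ heads, use $V=0$.

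An accepted proposal is within total variation $1/(200T)$ of a true response. Each round accepts with probability at least $1/(5A)$. By Markov's inequality, $J$ rounds suffice except with probability $1/200$. Therefore, for every $D$, the accepted proposals reproduce $(w_1,\dots,w_T)$ within total variation $0.01$.

**Step 2: Imitate the coins by a protocol.** We define the protocol recursively. In round $j$, draw $w^j$ and define $Q_j$ as before. Under $\mathbb P_0$, the posterior of $D$ given the earlier messages is a product. Let $\bar Q_j,h_{ji},L_j$ be the quantities of Lemma A.2 for this posterior. The protocol uses this same rule whatever the true law of $D$ is.

Put $\varsigma^2=1/(C_1\lambda A^2)$ for a large constant $C_1$. Each record $i$ announces
$$h_{ji}(\omega_i)+\mathcal N(0,\varsigma^2/n).$$
Adding $\bar Q_j$ to the sum of the announcements gives $L_j+\varsigma Z$, with $Z$ standard normal. Let $\psi$ be the projection onto $[1/(2A),2A]$. The protocol tosses its coin with heads probability $\psi(L_j+\varsigma Z)/(4A)$.

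Given $D$, the earlier rounds and $w^j$, the heads probability is $\Psi(L_j)/(4A)$, where $\Psi(x)=\mathbb E\psi(x+\varsigma Z)$. The function $\Psi$ is $1$-Lipschitz. For $x\in[1/A,A]$,
$$
|\Psi(x)-x|\le\varsigma\,\mathbb E\big[|Z|\,1\{\varsigma|Z|>1/(2A)\}\big]\le\zeta:=e^{-C_1\lambda/8}.\tag{3}
$$
Define
$$
r_j=\frac{\big|\sqrt{Q_j}-\sqrt{\Psi(L_j)}\big|}{\sqrt A},\qquad\mathcal H=\sum_{j=1}^Jr_j^2 .
$$
Both heads probabilities are at most $1/2$, so the two coins have affinity at least $1-r_j^2/4$.

To compare the two processes, fix $D$ and reveal each round in the order proposal, coin, announcements. Extend the coin process by drawing announcements from their conditional law in the protocol, given $D$, the earlier rounds, the proposal and the coin. This does not change the law of its proposals and coins. The two processes now differ only in the law of each coin.

By Lemma A.3 and Step 1, for every $s\in\{0,\dots,d\}$, the law of the protocol's accepted proposals is within
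$$
0.02+\mathbb P_s(\mathcal H>10^{-4})\tag{4}
$$
of $\mathcal T_s$.

**Step 3: Bound the error under $P_0$.** Drop the index $j$ and put $e=|Q-\Psi(L)|$. By (3), $e\le|Q-L|+\zeta$.

If $Q\ge\bar Q/2$, then $Ar^2\le e^2/Q\le2e^2/\bar Q$. Otherwise,
$$Ar^2\le e\le\frac{e^2}{\bar Q}+\frac{\bar Q}4\le\frac{e^2}{\bar Q}+\frac{4(Q-\bar Q)^4}{\bar Q^3}.$$
Since $\bar Q\ge1/A$, in both cases
$$
Ar^2\le\frac{4(Q-L)^2}{\bar Q}+\frac{4(Q-\bar Q)^4}{\bar Q^3}+4A\zeta^2 .
$$
Under $\mathbb P_0$, given the earlier rounds and the proposal, $D$ has exactly the product law used to define $L$. Lemma A.2 bounds the conditional expectation of the first two terms by
$$O(b^2/n^2)\,\big(m_2/\bar Q+m_4/\bar Q^3\big).$$

The proposal is independent of $D$ and of the earlier rounds. Jensen's inequality and (2) give
$$\mathbb E_wm_2^2=O(\sigma^{-4}),\qquad \mathbb E_wm_4^2=O(\sigma^{-8}),\qquad \mathbb E_w\bar Q^{-6}=O(1).$$
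By Cauchy–Schwarz, $\mathbb E_0r_j^2\le O(b^2/(An^2\sigma^2))+4\zeta^2$. Summing over the $J=O(AT)$ rounds,
$$
\mathbb E_0\mathcal H\le O(\mu^2)+4J\zeta^2\le10^{-8},\tag{5}
$$
provided that $C_1$ and $C$ are large enough.

**Step 4: Test whether the error is large.** We append a test to the protocol. It uses random accuracies, as in precision sampling (Andoni, Krauthgamer and Onak, 2011).

Draw independent standard exponential variables $\chi_j$ and put $\gamma_j=\sqrt{\chi_j}/2000$. Skip the test if some $\chi_j<1/(100J)$ or some $\|w^j\|^2>100pJ$. This happens with probability at most $0.02$. Otherwise, do the following for every $j$.

- Each record announces $h_{ji}(\omega_i)$ again, with fresh Gaussian noise of variance $\gamma_j^2/(C_1\lambda n)$. This estimates $L_j$ within $\gamma_j$, except with probability $1/(200J)$.
- Use Lemma A.4 to estimate $Q_j$ within $\gamma_j$.

Include the new announcements and the test's public random choices in $\Pi$. Let $Y$ consist of the local bits.

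The map $(Q,L)\mapsto|\sqrt{\psi(Q)}-\sqrt{\Psi(L)}|/\sqrt A$ is $1$-Lipschitz in each variable. Hence $(\Pi,Y)$ gives estimates with $|\hat r_j-r_j|\le2\gamma_j$ for all $j$, except with probability $0.01$. Raise an *alarm* if $\hat r_j>4\gamma_j$ for some $j$.

The $\chi_j$ are independent of the $r_j$. When the estimates are accurate, an alarm requires $r_j>2\gamma_j$ for some $j$, that is, $\chi_j<10^6r_j^2$. By (5),
$$\mathbb P_0(\text{alarm})\le0.01+10^6\,\mathbb E_0\mathcal H\le0.02.$$
Conversely, accurate estimates and no alarm imply $r_j\le6\gamma_j$ for all $j$. Given the $r_j$, the latter event has probability $\exp(-10^6\mathcal H/9)$. This is below $0.01$ when $\mathcal H>10^{-4}$. Therefore
$$
\mathbb P_s(\mathcal H>10^{-4})\le\mathbb P_s(\text{alarm})+0.04\le0.06+\mathrm{TV}_s .\tag{6}
$$

**Step 5: Count information and bits.** An announcement $h+\mathcal N(0,v)$ adds at most $\mathbb E_0[h^2/(2v)]$ to $I(\Pi;D)$. This follows from the chain rule, by comparing its conditional law with $\mathcal N(0,v)$.

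Lemma A.2 gives $\sum_i\mathbb E_0h_{ji}(\omega_i)^2\le b\Delta^2/n$. Each $\gamma_j$ is independent of the $h_{ji}(\omega_i)$, and
$$\mathbb E\big[\gamma_j^{-2}1\{\chi_j\ge1/(100J)\}\big]=O(\lambda).$$
We may therefore take
$$
\mathcal I=O\big((\lambda A^2+\lambda^2)\,bJ\Delta^2\big),\qquad\mathcal B=O\big(\lambda^7NJ\Delta^2\big).
$$
Since $N\ge b$, both are $O(\lambda^8A^5NT/\sigma^2)$.

Apply Lemma A.1 with $K=\lceil\log_2(100n)\rceil=O(\lambda)$. If $NT/\sigma^2\le d/\Lambda$, the average of $\mathrm{TV}_s$ is at most $0.05$. By (4), (5) and (6),
$$
\mathrm{TV}(\mathcal T_s,\mathcal T_0)\le0.04+(0.06+\mathrm{TV}_s)+10^{-4}+\mathrm{TV}_s .
$$
The average of the right side is below $1/4$, which proves the first assertion. The probability of finding a uniform $s$ is then at most $1/d+1/4\le0.45$.

Finally, the Kullback–Leibler divergence of $\mathcal T_s$ from the law of pure Gaussian noise is at most $T/(2\sigma^2)$, by the chain rule and convexity. If $T/\sigma^2\le1/4$, Pinsker's inequality again bounds the success probability by $1/d+1/4$.

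Recovery thus requires $T/\sigma^2\ge\max\{1/4,\ d/(N\Lambda)\}$. Since $n\mu=b\sqrt T/\sigma$, the theorem follows. ∎

### A.3 The upper bound

**Proof of Theorem 4.2.** Let $\mathcal F$ be a family of $N$ distinct nonempty subsets of $[b]$. For $I\in\mathcal F$, let $u_I$ be the coordinatewise product of the $u_i$ with $i\in I$. Consider
$$
V=\frac1\kappa\sum_{I\in\mathcal F}\alpha_Iu_I,\qquad\kappa=8\sqrt{N^2+Nd}.
$$
The weights $\alpha_I\in[0,2]$ may depend on the labels. We require that $\Sigma=\sum_I\alpha_I$ satisfy $\Sigma\le N$ and $\mathbb E\Sigma\ge N/2$. Repeat this query $T$ times and return the index of the largest coordinate of $\sum_tw_t$.

Draw a batch from $P_s^b$ and condition on its labels. Then $\kappa V_s=\Sigma$. For $j\ne s$, the variable $\kappa V_j$ lies in $[-\Sigma,\Sigma]$, has mean zero, and has variance at most $4N$. Markov's inequality gives
$$\Pr(\|V\|>1)\le\tfrac1{16},\qquad\Pr(\kappa V_j>\Sigma/2)\le\tfrac23.$$
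The gap $G_j=\mathrm{clip}(V)_s-\mathrm{clip}(V)_j$ always lies in $[0,2N/\kappa]$. It is at least $\Sigma/(2\kappa)$ with conditional probability at least $1/4$. Hence $\mathbb EG_j\ge N/(16\kappa)$.

The statistic $(\sigma/T)\sum_t(w_{ts}-w_{tj})$ differs from $\mathbb EG_j$ by three errors. They come from sampling the dataset, sampling the batches, and adding noise. By Fact C.1 and the Gaussian tail bound, they exceed $N/(50\kappa)$ in absolute value with respective probabilities at most
$$
2e^{-\Omega(n/b)},\qquad2e^{-\Omega(T)},\qquad2\exp\Big(-\Omega\Big(\frac{T}{\sigma^2(1+d/N)}\Big)\Big).
$$
We have $n/b\ge n\mu/b$ and $T\ge T/\sigma^2=(n\mu/b)^2$. Under the hypothesis, each probability is therefore at most $1/(100d)$. By a union bound, the output is $s$ with probability at least $0.97$.

For (a), take sets of size at most $k$ and $\alpha_I=1$.

For (b), apply the encoders of Section A.1 to $yu$, which is the last $d$ coordinates of $x$ divided by $\rho$. Take $c=2\kappa/(b\tau)$. By (1), $-\nabla\mathcal L(0)/c$ is the query above, with singleton sets and $\alpha_i=1-y_i\bar y$. Here $\Sigma=b(1-\bar y^2)$ has mean $b-1\ge b/2$. As $\eta\to0$, the vector $\theta^{(T)}/(\eta c\sigma)$ converges in law to $\sum_tw_t$. For small $\eta$, its largest coordinate is $s$ with probability at least $0.9$. ∎

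## B. Proofs of the Lemmas

**Proof of Lemma A.1.** We first compare the laws of $\Pi$. This part is a form of the cut-and-paste argument of Bar-Yossef et al. (2004) and Braverman et al. (2016).

Let $\nu_1\otimes\dots\otimes\nu_n$ be the posterior given $\Pi$ under $\mathbb P_0$. Fix $s$, and put $\alpha_i=\mathbb E_0[u_{is}\mid\Pi]$ and $I_s=I(\Pi;(u_{is})_{i\le n})$. The product structure and Pinsker's inequality give $\mathbb E_0\sum_i\alpha_i^2\le2I_s$. The columns are independent under $P_0$, so $\sum_sI_s\le\mathcal I$.

Let $X_\pm=\prod_i(1\pm\alpha_i)$. These are the likelihood ratios of $\Pi$ when column $s$ is conditioned to be all $+1$ or all $-1$. Both have mean one. Moreover,
$$
\sqrt{X_+}+\sqrt{X_-}\ge2\prod_i(1-\alpha_i^2)^{1/4}\ge2-2\sum_i\alpha_i^2 .
$$
Since $\mathbb E_0\sqrt{X_-}\le1$, we get $\mathbb E_0\sqrt{X_+}\ge1-4I_s$. The laws of $\Pi$ under $\mathbb P_s$ and $\mathbb P_0$ are thus within $\sqrt{8I_s}$.

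We now add the local bits. The idea is to build one enlarged sample that serves every $s$. It is inspired by the sampling argument of Katz and Trevisan (2000) for locally decodable codes.

Draw $\Pi$ under $\mathbb P_0$. Given $\Pi$, draw $K$ independent copies of each record $i$ from $\nu_i$. Let $\bar Y$ contain every local bit, evaluated on every choice of copies of the records it reads. Then $H(\bar Y\mid\Pi)\le K^k\mathcal B$.

Let $W_s\in\{\pm1\}^{nK}$ list coordinate $s$ of all the copies. Conditional independence gives
$$H(W_1,\dots,W_d\mid\Pi)\ge K(nd\log2-\mathcal I).$$
Put $\kappa_s=nK\log2-H(W_s\mid\Pi,\bar Y)$. By subadditivity of entropy,
$$
\sum_s\kappa_s\le K\mathcal I+K^k\mathcal B.\tag{7}
$$
Let $W'$ be uniform on $\{\pm1\}^{nK}$ and independent of everything else. Then $\kappa_s$ is the Kullback–Leibler divergence of $(\Pi,\bar Y,W_s)$ from $(\Pi,\bar Y,W')$. These triples are therefore within total variation $\sqrt{\kappa_s/2}$.

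Apply the following map to both triples. For each $i$, select the first copy whose sign in the third component is $+1$. Fail if some $i$ has no such copy. Otherwise output $\Pi$ and the bits of $\bar Y$ that belong to the selected copies.

- With $W'$, failure has probability at most $n2^{-K}$. Given success, the output has the law of $(\Pi,Y)$ under $\mathbb P_0$.
- With $W_s$, given $\Pi$ and success, the selected records are independent with laws $\nu_i(\cdot\mid u_s=1)$. This is the posterior under $\mathbb P_s$.

Let $\mathbb H_s$ be the law obtained by drawing $\Pi$ under $\mathbb P_0$ and then drawing $Y$ from $\mathbb P_s(\cdot\mid\Pi)$. Define the latter arbitrarily where $X_+=0$. For any event $E$, the map applied with $W_s$ succeeds and lands in $E$ with probability at most $\mathbb H_s(E)$. Hence
$$\mathbb H_s(E)\ge\mathbb P_0(E)-n2^{-K}-\sqrt{\kappa_s/2}.$$
Also, $\mathbb H_s$ is within $\sqrt{8I_s}$ of the law of $(\Pi,Y)$ under $\mathbb P_s$. Thus
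$$\mathrm{TV}_s\le\sqrt{8I_s}+\sqrt{\kappa_s/2}+n2^{-K}.$$
Average over $s$, and use (7) and Jensen's inequality. ∎

**Proof of Lemma A.2.** We use the orthogonal decomposition $f=\sum_{I\subseteq[n]}f_I$ for functions of independent variables, which goes back to Hoeffding (1948). Write $q^B=q(\omega_B)$. Its component $q^B_I$ vanishes unless $I\subseteq B$. By Cauchy–Schwarz,
$$
\mathbb EQ_I^2\le\Pr(I\subseteq B)\,\mathbb E_B\mathbb E(q_I^B)^2\le(b/n)^{|I|}\,\mathbb E_B\mathbb E(q^B_I)^2 .
$$
Also $\sum_{I\ne\emptyset}\mathbb E_B\mathbb E(q_I^B)^2\le m_2$. Summing over $|I|=1$ and over $|I|\ge2$ gives the first two bounds.

For the third, cut a random permutation into $m=\lfloor n/b\rfloor\ge n/(2b)$ disjoint batches $B_1,\dots,B_m$. Given the permutation, the variables $X_l=q^{B_l}-\mathbb Eq^{B_l}$ are independent and centered. Therefore $\mathbb E(\sum_lX_l)^4\le3m\sum_l\mathbb EX_l^4$. Averaged over permutations, $\mathbb EX_l^4\le16m_4$, and $m^{-1}\sum_lX_l$ becomes $Q-\bar Q$. Jensen's inequality gives $\mathbb E(Q-\bar Q)^4\le48m_4/m^2$. ∎

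**Proof of Lemma A.3.** This is a standard Hellinger-process argument (Jacod and Shiryaev, 2003). Let $P''$ follow $P$ at step $j$ as long as $e_1+\dots+e_j\le a$, and follow $P'$ afterwards. Then $\mathrm{TV}(P,P'')\le P(\sum_je_j>a)$.

Along every path, the product of the one-step affinities of $P''$ and $P'$ is at least $1-a$. Their overall affinity is the expectation of this product under the process whose steps are the normalized geometric means of their steps. Hence $\mathrm{TV}(P'',P')\le\sqrt{2a}$. ∎

**Proof of Lemma A.4.** If $\gamma\ge\Delta$, output $1$ and use no bits. Otherwise put $m=\lceil\log_2(8\Delta/\gamma)\rceil=O(\lambda)$. Let $\zeta'=e^{-C_2\lambda}$ for a large constant $C_2$.

Fix a batch and a vector $z$ with $\|z\|^2\le100pJ$. We have
$$\langle z,V\rangle=\sum_la_l(\phi_1,\dots,\phi_N)\langle z,v_l\rangle.$$
Round each $\phi_l$ and each $\langle z,v_l\rangle$ to $O(\lambda)$ bits. The weights are bounded and Lipschitz, so these $O(\lambda N)$ local bits determine $\langle z,V\rangle$ within $2^{-m}/8$.

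For $1\le i\le m$, do this for $z=w$ and for $O(\lambda4^i)$ independent uniform sign vectors. By Fact C.2, except with probability $\zeta'$, the root mean square of the latter projections estimates $\|V\|$ within $2^{-i}(1\vee\|V\|)/4$.

Direct differentiation gives, almost everywhere,
$$|\partial_xF|\le\Delta,\qquad|\partial_\varrho F|\le\frac{\Delta}{1\vee\varrho}.$$
Substituting the estimates into $F$ yields a number $q_i$ computed from $O(\lambda^24^iN)$ local bits. It always satisfies $|q_i-1|\le\Delta$. Except with probability $\zeta'$, it also satisfies $|q_i-q_{V,w}|\le2^{-i}\Delta$. The value $q_0=1$ satisfies both bounds as well.

We combine these estimates by multilevel Monte Carlo (Giles, 2008). Compute $q_i-q_{i-1}$ on one uniform batch, and project it onto $[-3\cdot2^{-i}\Delta,\ 3\cdot2^{-i}\Delta]$. Call the result $X_i$. The projection is active with probability at most $2\zeta'$ and changes the value by at most $2\Delta$. Telescoping gives
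$$
\Big|1+\sum_{i=1}^m\mathbb EX_i-Q_{V,w}(D)\Big|\le2^{-m}\Delta+6m\zeta'\Delta\le\frac\gamma2 .
$$
By Fact C.1, the mean of $O(\lambda m^24^{-i}\Delta^2/\gamma^2)$ independent copies of $X_i$ is within $\gamma/(2m)$ of $\mathbb EX_i$, except with probability $\zeta'$. Rounding this count up to an integer is harmless, because $4^{-i}\Delta^2/\gamma^2\ge1/256$.

The total number of bits is $O(m^3\lambda^3N\Delta^2/\gamma^2)$. The failure probability is at most $m\zeta'\le1/(200J)$. ∎

## C. Auxiliary Results

**Fact C.1** (Hoeffding, 1963). The mean of $m$ independent variables in an interval of length $R$ deviates from its expectation by more than $t$ with probability at most $2e^{-2mt^2/R^2}$. The same bound holds, with $m=\lfloor n/b\rfloor$, for the average of a function with values in such an interval over all ordered batches of size $b$ from $n$ i.i.d. records.

**Fact C.2** (Achlioptas, 2003). Let $V\in\mathbb R^p$ be fixed, and let $z_1,\dots,z_m$ be independent uniform sign vectors. For $0<t<1$,
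$$
\Pr\Big(\Big|\frac1m\sum_l\langle z_l,V\rangle^2-\|V\|^2\Big|>t\|V\|^2\Big)\le2e^{-mt^2/12}.
$$

**Fact C.3** (Dwork and Roth, 2014; Balle, Barthe and Gaboardi, 2018). Let $0<\epsilon_0<1$.

- For a function of $\ell_2$-sensitivity $R$, Gaussian noise of standard deviation greater than $R\sqrt{2\log(1.25/\delta_0)}/\epsilon_0$ gives $(\epsilon_0,\delta_0)$-DP.
- An $(\epsilon_0,\delta_0)$-DP mechanism applied to a uniform batch of size $b$ is $(2\epsilon_0b/n,\delta_0)$-DP.
- For every $\delta'\in(0,1)$, the adaptive composition of $T$ mechanisms, each $(\epsilon_1,\delta_0)$-DP, is $\big(\sqrt{2T\log(1/\delta')}\,\epsilon_1+T\epsilon_1(e^{\epsilon_1}-1),\ T\delta_0+\delta'\big)$-DP.
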